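\documentclass[journal,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Limits of Channel Selection with Little or No Negotiation in Cognitive Radio Systems:\\ Beyond the Two by Two Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Q-learning has been proposed as a substitute for negotiation when two secondary users share two idle channels. This paper studies how far collision-free access can be extended to $N$ users and $M$ channels. The idle channels are redrawn independently in every slot, at least $n$ of them are idle, and the only sensing errors are independent false alarms of probability $\epsilon$. With one Q-value per channel, three or more users face a collision floor when $M\geq 3n$, whatever the learning rule. Over all schemes, the least failure probability is $\Theta(\epsilon^d)$ as $\epsilon\to0$. Without negotiation, $d=n-1$ for two users. For $N\geq3$, $n\geq3N/2$ and sufficiently large $M$, the exponent is exactly $\lfloor(2n+3)/(N+1)\rfloor-1$. For $n\geq2N$, two rounds of negotiation with $b$ bits per user yield $d\approx n/N^{2^{-b}}$, up to absolute constants and one bit. More rounds raise the upper bound by a factor of only $O(b)$. A single round yields $d=\Theta(\min\{n,2^bn/N\})$ when $M$ is sufficiently large. In that regime, a second round cuts the cost of achieving $d=\Omega(n)$ from about $\log_2N$ to about $\log_2\log_2N$ bits per user.
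\end{abstract}

\section{Introduction}
Cognitive radio lets secondary users transmit on licensed channels that the primary users have left idle \cite{Mitola}. The secondary users must also avoid each other, and negotiating over this is expensive when the idle channels change quickly. Li \cite{Li2009} proposed to replace the negotiation by Q-learning, and analyzed two users and two channels that are both idle and correctly sensed (see also \cite{Li2010}).

Two questions decide how far this proposal can be carried:
\begin{itemize}
\item No negotiation, i.e. how reliably more users can separate when the idle channels keep changing and the sensing results differ slightly.
\item Limited negotiation, i.e. how much a few bits can help. This case is raised and left open in \cite{Li2009}, where the turn-around between transmitting and receiving is identified as a major cost. Rounds should therefore be counted as well as bits.
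\end{itemize}

Several lines of work are related. Separating users by rank is standard in distributed spectrum access \cite{Anandkumar}. Collision avoidance among silent players with slightly different information is achieved in \cite{Bubeck}, and its limits are found in \cite{Liu}. There the players estimate fixed channel qualities, and the criterion is regret. Memoryless assignment of workers to a changing set of tasks is studied in \cite{Su,Berger}, where all workers see the same set and the cost is the number of reassignments. The feedback needed for collision-free scheduling by a fully informed base station is determined in \cite{Kang}. Interaction is known to save communication in source coding \cite{Orlitsky} and in approximate matching with arbitrary inputs \cite{Dobzinski}. These results do not give the number of sensing errors under which every user can still be served, and to our knowledge this number has not been determined before.

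In this paper, we bound this number through the diversity order $d$, the exponent of the failure probability in the false alarm probability. Proposition \ref{prop:floor} shows that one Q-value per channel can express a rule of optimal order for two users, but leaves a collision floor for three or more when $M\geq3n$. Proposition \ref{prop:exact} gives the exact order of the best scheme without negotiation, for $n\geq3N/2$ and large $M$. Propositions \ref{prop:converse}--\ref{prop:one} give the tradeoff among bits, rounds and order, for $n\geq2N$ and, in the single-round converse, large $M$. The converses in Propositions \ref{prop:exact}, \ref{prop:converse} and \ref{prop:one} apply to every learning algorithm, however long it has been trained.

Section \ref{sec:model} sets up the model and Section \ref{sec:Q} treats Q-learning. The optimal order without negotiation is motivated in Section \ref{sec:intuition} and proved in Section \ref{sec:exact}. Section \ref{sec:nego} covers limited negotiation. Numerical values and conclusions follow in Sections \ref{sec:numerical} and \ref{sec:conclusion}.

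\section{System Model}\label{sec:model}
There are $N$ secondary users and $M$ channels, and an integer $n$ with $2\leq N\leq n\leq M$ is fixed. We work under these assumptions.
\begin{itemize}
\item Each channel is idle independently with probability $p\in(0,1)$. As in \cite{Li2009}, we consider only slots with enough idle channels: the idle set $S$ is conditioned on $|S|\geq n$.
\item Each user misses each idle channel independently with probability $\epsilon$. Busy channels are always detected. User $i$ misses the set $E_i$, of size $e_i$, and has the \emph{view} $V_i=S\setminus E_i$. Different slots are independent.
\item A user may transmit on one channel of its view, and succeeds if it is alone there. The \emph{loss} is the expected fraction of users that do not succeed in a slot.
\item Before transmitting, the users may broadcast error-free messages in $r$ rounds, each user sending at most $b$ bits in total. Messages within a round are simultaneous, and their lengths are determined by the earlier rounds.
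\item The users are numbered and know $N$, $M$ and $n$. They may use shared randomness and the whole history of earlier slots, although our constructions need neither.
\end{itemize}
The case analyzed in \cite{Li2009} is $N=M=n=2$, $\epsilon=0$, $b=0$.

Given the history and all random numbers, a scheme acts in the current slot as one of finitely many deterministic protocols. A protocol \emph{tolerates} $t$ if all users succeed whenever $|S|\geq n$ and $\sum_ie_i\leq t$. A pattern $(S,E_1,\ldots,E_N)$ has probability $\Theta(\epsilon^{\sum_ie_i})$ as $\epsilon\to0$ with the other parameters fixed. Hence the least loss of any scheme is $\Theta(\epsilon^d)$, where $d-1$ is the largest number that some protocol tolerates. We call $d=d(b,r)$ the \emph{diversity order}, and write $d_0$ for its value without negotiation.

We always have $d\leq n$, since a user can miss all $n$ idle channels. Exchanging the complete views attains $d=n$. Indeed, under $n-1$ false alarms any $k$ users together see at least $n-\lfloor(n-1)/k\rfloor\geq k$ channels, so Hall's theorem gives an assignment.

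\section{$Q$-learning and the Collision Floor}\label{sec:Q}
\subsection{Value-based Schemes}
Call a scheme without negotiation \emph{value-based} if each user ranks the channels before sensing and takes the highest ranked channel of its view. The rankings may depend arbitrarily on the history and on random numbers.

Boltzmann selection from the view, with probabilities proportional to $e^{Q_{ij}/\gamma}$, is value-based: rank the channels by $Q_{ij}/\gamma$ plus independent standard Gumbel variables. This is true for any updating rule, step factors and temperatures. A learner with a separate table for every view need not be value-based, and is covered by Section \ref{sec:exact}.

\subsection{The Floor}
\begin{proposition}\label{prop:floor}
(a) If $N=2$, then $d_0=n-1$, and two opposite rankings attain this order.

(b) If $N\geq3$ and $M\geq3n$, the loss of value-based schemes is bounded away from zero as $\epsilon\to0$.

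(c) Fix $p$ and an integer $m>1/p$, and let $M=mN$, $n=N$. Put $q=1-p$, $K=\lfloor1/p\rfloor$, $h=m-K$ and
\[
\ell=\frac{q^h}{Kp},\qquad \Phi=q^{2h}\left(\frac1{Kp}-\frac1{2-p}\right).
\]
If $\ell\leq1/2$, the least loss $F_N$ of value-based schemes at $\epsilon=0$ satisfies
\[
\frac{\Phi}{1+2\ell}\leq\liminf_{N\to\infty}F_N\leq\limsup_{N\to\infty}F_N\leq\Phi.
\]
For $\epsilon>0$ the least loss differs from $F_N$ by at most $2\epsilon$.
\end{proposition}

Since $\ell\to0$ as $m$ grows, (c) identifies the leading constant of the floor. Its proof equalizes the loads of the shared channels, as in the convex minimization of \cite{Wang}.

\begin{IEEEproof}
(a) Let one user take the lowest channel of its view and the other the highest. A failure requires $e_1+e_2\geq n-1$. Conversely, let $|S|=n$, let user 1 see all of $S$, and let user 2 see only the channel chosen by user 1.

(b) The top $\lfloor M/3\rfloor+1$ channels of three users cannot be pairwise disjoint, so two of these lists share a channel $j$. Let the channels ranked above $j$ by either user be busy and all others idle. At least $M/3\geq n$ channels are idle, and the two users collide without any false alarm.

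(c) False alarms change a user's action with probability at most $\epsilon$, and each change alters the number of failures by at most two. This proves the last claim. Now let $\epsilon=0$. We drop the conditioning on $|S|\geq N$, which changes the loss by $o(1)$ because $mp>1$.

For the lower bound, fix the rankings and condition on channel $j$ being idle. User $i$ chooses $j$ when the $s_{ij}$ channels that it ranks higher are busy. Intersect this event with an independent coin toss to get an event $A_i$ of probability $v_i=\min\{q^{s_{ij}},\ell\}$. Let $X$ count the events $A_i$ that occur, and put $\sigma=\sum_iv_i$ and $\Lambda=E[X1_{X\geq2}]$. The expected number of users colliding on $j$ is at least $\Lambda$.

Increasing events of independent Bernoulli variables are positively correlated \cite{Harris}. Also, $P(\bigcup_{k\neq i}A_k)\geq\sum_{k\neq i}P(A_k,X=1)\geq\sigma-v_i-\Lambda$. Thus
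\[
\Lambda=\sum_iP\Big(A_i\cap\bigcup_{k\neq i}A_k\Big)\geq\sum_iv_i(\sigma-v_i-\Lambda).
\]
With $Y=\sum_i(2\ell v_i-v_i^2)-\ell^2$, this reads
\[
(1+\sigma)\Lambda\geq Y+(\sigma-\ell)^2.
\]
We claim that $\Lambda\geq Y/(1+2\ell)$. This is immediate if $Y\leq0$ or $\sigma\leq2\ell$. Otherwise $Y\leq2\ell\sigma\leq\sigma$ gives $(\sigma-\ell)^2\geq Y(\sigma-2\ell)$, so $\Lambda\geq Y(1-2\ell/(1+\sigma))\geq Y/(1+2\ell)$.

For each user, $s_{ij}$ runs over $0,\ldots,M-1$ as $j$ varies. Moreover $q^h\leq\ell\leq q^{h-1}$ and $q^h/p=K\ell$. Summing $Y$ over $j$ and multiplying by $p/N$ gives, in the limit,
\[
p\left(h\ell^2+2K\ell^2-\frac{q^{2h}}{1-q^2}-m\ell^2\right)=\Phi.
\]

For the upper bound, let $R=\lfloor\log_2N\rfloor$. Assign each $s=0,\ldots,R-1$ to a class $c(s)\in\{1,\ldots,K\}$ so that $\sum q^s\leq1/(Kp)$ within every class. The greedy splitting familiar from discounted games \cite{Sorin} does this: the unused capacity before step $s$ totals $q^s/p$, so some class has room $q^s/(Kp)\geq q^s$.

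Give each user $h$ private channels, and label the other $KN$ channels by $\{1,\ldots,K\}\times\mathbb Z_N$. User $i$ lists its private channels, then $(c(s),i+2^s)$ for $s=0,\ldots,R-1$, and ranks the remaining channels last. The nonzero differences $2^s-2^{s'}$ are distinct modulo $N$, so two lists share at most one channel. Hence, for each user and each pair $s\neq s'$ in one class, there is one possible collision on a listed channel, of probability $pq^{2h+s+s'}$. A user whose whole list is busy causes at most two failures. The loss is therefore at most
\[
2q^R+pq^{2h}\Big(\frac1{Kp^2}-\sum_{s<R}q^{2s}\Big),
\]
which tends to $\Phi$.
\end{IEEEproof}

\section{Intuition on the Diversity Order}\label{sec:intuition}
To escape the floor, a user must choose by counting idle channels. Define the \emph{position} of channel $j$ in a set $V\ni j$ as
\[
|\{k\in V:k<j\}|-|\{k\in V:k>j\}|.
\]
The positions run from $-(|V|-1)$ to $|V|-1$ in steps of two. Removing another channel changes the position of $j$ by exactly one. There are two kinds of users:
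\begin{itemize}
\item Inner users aim at a fixed position in their views. Each false alarm displaces them by one in $S$, so two neighbors need a gap of about $t$ to tolerate $t$.
\item Edge users take the lowest or the highest channel that they see. Each false alarm can push them inward by two, so they need a gap of about $2t$.
\end{itemize}
For $N\geq3$ the gaps add up to about $(N+1)t$, within a range of about $2n$. For $N=2$ the edge users share one gap, which makes this case exceptional.

The difficulty in the converse is that a user need not keep its place in the order. On seeing few channels, it might jump to a reserve shared with others. We show that there is no room for such a jump.

\section{Exact Order without Negotiation}\label{sec:exact}
\begin{proposition}\label{prop:exact}
For $N\geq3$ and every $M\geq n$,
\[
d_0\geq\left\lfloor\frac{2n+3}{N+1}\right\rfloor-1.
\]
If $n\geq3N/2$, there is $M_0(N,n)$ such that equality holds for all $M\geq M_0(N,n)$.
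\end{proposition}

The proof occupies the rest of this section.

\subsection{Construction}
Let $g=\lfloor(2n+3)/(N+1)\rfloor$, $t=g-2$ and $y_i=-n+t+(i-1)g$. Users 1 and $N$ take the lowest and the highest channel of their views. Every other user $i$ takes the channel whose position in $V_i$ is $y_i$ or $y_i+1$. Since $2n\geq(N+1)g-3$,
\[
-(n-2t-2)=y_2<y_{N-1}+1\leq n-2t-2.
\]
When $\sum_ie_i\leq t$, each view has at least $n-t$ channels, so exactly one such channel exists.

Measured in $S$, the position of user 1 is at most $-(n-1)+2e_1$ and that of user $N$ is at least $n-1-2e_N$. The position of any other user lies in $[y_i-e_i,y_i+1+e_i]$. Since $e_i+e_{i+1}\leq t$, the positions strictly increase with $i$. Thus the protocol tolerates $t$, and $d_0\geq g-1$.

\subsection{Reduction by Ramsey's Theorem}
For the converse, reset $t=\lfloor(2n+3)/(N+1)\rfloor-1$ and $g=t+2$. Then
\begin{equation}\label{eq:short}
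t\geq2,\qquad 2n\leq(N+1)g-4.
\end{equation}
Suppose that a protocol tolerates $t$. In particular $t<n$.

Ramsey's theorem \cite{Ramsey} states that, given $s$, a number of colors and a target size, every coloring of the $s$-subsets of a large enough set is constant on the $s$-subsets of some set of the target size. We use it as in \cite{Yao,Berger}. Color each view by the list of positions that the $N$ users would choose from it, and apply the theorem to the sizes $n-t,\ldots,n$ in turn. We obtain a set $H$ of $2n$ channels such that user $i$ chooses the same position $x_i(a)$ from every view $V\subseteq H$ of size $n-a$, for $0\leq a\leq t$. We call $x_i(a)$ its \emph{point at level} $a$. Clearly
\begin{equation}\label{eq:range}
|x_i(a)|\leq n-1-a,\quad x_i(a)\equiv n-1-a\pmod 2.
\end{equation}
For $i\neq k$ we also have
\begin{equation}\label{eq:sep}
|x_i(a)-x_k(c)|\geq
\begin{cases}t+1,&a+c<t,\\ t+2,&a+c=t.\end{cases}
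\end{equation}

To prove (\ref{eq:sep}), choose $w\geq0$ with $a+c+2w\in\{t-1,t\}$, and take $S\subseteq H$ of size $n+w$. By placing its $a+w$ false alarms on either side, we can send user $i$ to any position of $S$ within $a+w$ of $x_i(a)$. Likewise, user $k$ can be sent anywhere within $c+w$ of $x_k(c)$. They must not collide, so $|x_i(a)-x_k(c)|\geq a+c+2w+2$.

\subsection{Ordered Levels}
Let $u=\lfloor t/2\rfloor$, and renumber the users so that $x_1(u)<\cdots<x_N(u)$. A pair of levels $(a,c)$ with $a+c\leq t$ is \emph{ordered} if $x_i(a)<x_{i+1}(c)$ and $x_i(c)<x_{i+1}(a)$ for all $i<N$. For $0\leq c\leq u$, let $\mathcal O(c)$ be the statement that $(c,c)$ and $(t-c,c)$ are ordered. Put
\begin{align*}
z_i(a)&=x_i(a)+n-1-(i-1)g,\\
D&=2n-2-(N-1)g\leq2t-2.
\end{align*}
By (\ref{eq:range}), $z_1(a)\geq a$. By (\ref{eq:sep}), an ordered pair satisfies $z_{i+1}(c)\geq z_i(a)-1$, and the $-1$ can be dropped if $a+c=t$. Reversing both the users and the positions replaces $z$ by $D-z$. We call this reflection.

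Assume $\mathcal O(c)$ and let $a=t-c$. Alternating between the two levels gives
\begin{equation}\label{eq:zigzag}
z_i(a)\geq a\ \ (i\text{ odd}),\qquad z_i(c)\geq a\ \ (i\text{ even}).
\end{equation}
By (\ref{eq:zigzag}) and reflection, any level $f$ for which $(a,f)$ and $(c,f)$ are ordered satisfies
\begin{equation}\label{eq:window}
\begin{aligned}
z_i(f)&\geq a-1&&(i\geq2),\\
z_i(f)&\leq D-a+1&&(i\leq N-1).
\end{aligned}
\end{equation}
This applies to $f=c$. For $c=0$ it gives $t\leq z_2(0)\leq D-t+1\leq t-1$, since $N\geq3$. Hence $\mathcal O(0)$ is false. We reach a contradiction by proving $\mathcal O(u)$ and then descending to zero.

\subsection{Base Case}
For even $t$, $\mathcal O(u)$ holds by the numbering. Let $t=2u+1$, so that $u\geq1$, and suppose that $(u+1,u)$ is not ordered. Then, for some user $i$, a level-$u$ point of another user lies between $x_i(u)$ and $x_i(u+1)$. Mark these two points of user $i$, and mark $x_k(u)$ and $x_k(u-1)$ for every $k\neq i$.

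The $2N$ marked points are distinct integers. From left to right their owner changes at least $N$ times, and each change needs a gap of at least $t+1$. Their span is thus at least $N(t+1)+N-1=Ng-1$. By (\ref{eq:short}) and (\ref{eq:range}), it is at most $2(n-u)\leq Ng-1$. So equality holds throughout. The gaps between owners equal $t+1$, the two points of each $k\neq i$ are consecutive integers, and the extreme points are $\pm(n-u)$. By (\ref{eq:range}), the extreme points do not belong to user $i$.

Now (\ref{eq:sep}) leaves room for $x_i(u-1)$ only at the marked points of user $i$. By parity, $x_i(u-1)=x_i(u+1)$. Every marked point is therefore a point at level $u$ or $u-1$. Let $k$ own the leftmost one. By (\ref{eq:sep}) again, $x_k(u+1)$ must be $-(n-u)$ or $-(n-u)+1$. Both violate (\ref{eq:range}), which proves $\mathcal O(u)$.

\subsection{Induction Step}
Assume $\mathcal O(c)$ with $c\geq1$, and let $a=t-c$. Suppose that $f\in\{c,c-1\}$ satisfies (\ref{eq:window}). Then $f\leq z_i(f)\leq D-f$ for all $i$. This follows from (\ref{eq:range}) and (\ref{eq:window}) if $f<a$, and from (\ref{eq:zigzag}) and reflection if $f=a=c$. Since $N\geq3$, each $i<N$ has $i\geq2$ or $i+1\leq N-1$. Hence $z_{i+1}(f)-z_i(f)\leq D-a+1-f$. Together with (\ref{eq:window}) at $i=1$, this gives
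\begin{align}
x_{i+1}(f)-x_i(f)&\leq2t+1+c-f,\label{eq:gap}\\
x_1(f)+n-1&\leq t+c-1.\label{eq:edge}
\end{align}

First, $(c-1,c)$ is ordered. Otherwise, up to reflection, $x_i(c-1)<x_{i-1}(c)$ for some $i$. By (\ref{eq:sep}), this point is at distance at least $t+1$ from each of $x_1(c)<\cdots<x_{i-1}(c)$. By (\ref{eq:gap}) with $f=c$, it fits in no gap between them. So it lies to the left of $x_1(c)$, and (\ref{eq:edge}) gives $x_i(c-1)+n-1\leq c-2$, contrary to (\ref{eq:range}).

Second, $(c-1,c-1)$ and $(a,c-1)$ are ordered. Otherwise the two levels $f',f''$ of the offending pair would give
\[
x_i(c)<x_{i+1}(f')<x_i(f'')<x_{i+1}(c).
\]
Each of the three gaps is at least $t+1$, contrary to (\ref{eq:gap}). Consequently (\ref{eq:window})--(\ref{eq:edge}) hold for $f=c-1$.

Third, $(a+1,c-1)$ is ordered, by the first argument with $f=c-1$. A point at level $a+1$ must keep a distance of $t+2$ from the other users' points at level $c-1$. The gaps are at most $2t+2$, and (\ref{eq:range}) and (\ref{eq:edge}) again leave no room at the edge.

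This proves $\mathcal O(c-1)$. Hence no protocol tolerates $t$, and $d_0\leq t$. \hfill$\blacksquare$

\medskip
Some condition on $M$ is necessary. If $M=n$, let each user try its own block of $\lfloor n/N\rfloor$ channels, followed by the cyclically next block in reverse. This gives $d_0\geq2\lfloor n/N\rfloor-1$. For three users this is about $2n/3$, whereas a changing idle set in a wide band allows only about $n/2$.

\section{Limited Negotiation}\label{sec:nego}
Throughout this section, $L=2^b$.

\subsection{Converse for Any Number of Rounds}
\begin{proposition}\label{prop:converse}
For all $M\geq n\geq N$, and with $\rho=\min\{b,r\}$,
\[
d(b,r)\leq9(\rho+1)\frac{n}{N^{1/L}}.
\]
This holds even if the idle set is revealed to the users.
\end{proposition}

\begin{IEEEproof}
Since $d\leq n$, we may assume $N^{1/L}\geq4$. Let a protocol tolerate $t\geq1$, fix $S$ of size $n$, and put $B=t/(2\rho+2)$. We build a transcript that is produced by few false alarms but forces the users to reserve many channels.

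For a family $\mathcal F$ of subsets of $S$ and $0<x\leq B$, let $w_x(\mathcal F)$ be the least size of a set $W\subseteq S$ that is contained in no member of $\mathcal F$ of size at most $x$. It is nondecreasing in $x$. It is subadditive in $\mathcal F$, as one sees by taking the union of the sets $W$. Also $w_x(2^S)>x$.

Let $J=\lfloor\log_2N\rfloor+1$ and $B_s=2^{-s}B$, and define
\begin{align*}
\Psi(\mathcal F)&=\sum_{s=0}^{J-1}\min\{1,w_{B_s}(\mathcal F)/B_s\},\\
\kappa(\mathcal F)&=\max\big\{B_{J-1},\min_{E\in\mathcal F}|E|\big\}.
\end{align*}
Then $\Psi$ is subadditive, $\Psi(2^S)=J$, and $\kappa\leq B$ whenever $\Psi>0$. The terms with $B_s<\kappa$ vanish, so $\Psi\leq\sum_{j\geq0}\min\{1,2^{-j}\theta\}$ with $\theta=w_B/\kappa$. This sum is below 2 if $\theta<1$ and at most $2+\log_2\theta$ otherwise. Since $J/L\geq2$,
\begin{equation}\label{eq:wide}
\Psi(\mathcal F)\geq J/L\ \Longrightarrow\ w_B(\mathcal F)\geq\tfrac14N^{1/L}\kappa(\mathcal F).
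\end{equation}

We fix the messages one at a time. For each user we keep a family $\mathcal F_i$ of sets $E_i$ consistent with its messages, initially $2^S$. Each user sends at most $\rho$ nonempty messages. We keep accounts numbered $0,\ldots,\rho$, and call an account \emph{full} when it holds at least $B$. Initially every user pays $\kappa(2^S)\geq B/N$ into account 0, which is then full. When a user that is not yet frozen sends its $h$-th message, there are two cases.
\begin{itemize}
\item If account $h$ is full, we \emph{freeze} the user by reducing $\mathcal F_i$ to one smallest member. This set determines all its remaining messages.
\item Otherwise we choose the message whose subfamily has the largest $\Psi$. The user pays the new value of $\kappa(\mathcal F_i)$ into account $h$.
\end{itemize}
At the end, every choice of sets $E_i\in\mathcal F_i$ produces the same transcript. Each of the accounts $1,\ldots,\rho$ holds less than $2B$. So the smallest members of the families have total size at most $2\rho B=t-2B$. Any two users can then switch to arbitrary members of size at most $B$, and all users must still succeed.

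Let $W_i$ be the set of channels that user $i$ chooses after this transcript, as $E_i$ ranges over such members. The sets $W_i$ are pairwise disjoint. A chosen channel lies outside $E_i$, so $|W_i|\geq w_B(\mathcal F_i)$.

Consider the full account with the largest index. The users that paid into it are never frozen, so subadditivity leaves each of them with $\Psi\geq J/L$. Since $\kappa$ never decreases, their final values of $\kappa$ add up to at least $B$. By (\ref{eq:wide}), $n\geq\sum_i|W_i|\geq N^{1/L}B/4$. Thus $t\leq8(\rho+1)n/N^{1/L}$, and the claim follows because $n\geq N^{1/L}$.
\end{IEEEproof}

\subsection{Two Rounds}
Both constructions below end with the same \emph{reservation rule}. Suppose that all users know numbers $\hat e_i\geq e_i$ with $\sum_i\hat e_i\leq n/2$, and that $n\geq2N$. Give the users disjoint intervals of $1+\lfloor\hat e_i\rfloor$ ranks in $\{1,\ldots,n\}$. If its interval starts at $s_i$, user $i$ takes the $s_i$-th lowest channel of its view. This channel exists and its rank in $S$ lies in $[s_i,s_i+e_i]$, so all users succeed.

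A user does not know its own $e_i$, because it does not know $|S|$. The first round supplies an estimate, using one-bit messages at several scales, in the spirit of distributed mean estimation \cite{Cai}.

\begin{proposition}\label{prop:two}
For $M\geq n\geq2N$,
\[
d(b+1,2)\geq\frac{n}{132\,N^{1/L}}.
\]
\end{proposition}

\begin{IEEEproof}
Let $\beta=N^{1/L}$ and $t=\lfloor n/(132\beta)\rfloor$. We may assume $t\geq1$. Call a pattern admissible if $|S|\geq n$ and it has at most $t$ false alarms. Put $h=\max\{0,\lfloor\log_2(N/32)\rfloor\}$, so that $2^h>N/64$.

For each $l=1,\ldots,h$, put $T_l=\frac32t2^{-l}$ and form two groups of $8\cdot2^l$ users. There are enough users for all groups to be disjoint. In round one, members of the first group send the parity of $\lfloor|V_i|/T_l\rfloor$, and members of the second send the parity of $\lfloor|V_i|/T_l+\frac12\rfloor$.

Consider two admissible patterns with $\nu$ and $\nu'$ idle channels, where $t2^{-h}<\nu'-\nu\leq t$. We claim that their messages differ. For some $l$, the number $T=T_l$ satisfies $2T/3\leq\nu'-\nu\leq4T/3$. The interval
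\[
\big(\max\{\nu,\nu'-T\},\ \min\{\nu+T,\nu'\}-T/6\big]
\]
has length at least $T/2$, so it contains a multiple $\theta$ of $T/2$. Then
\[
[\nu-\tfrac T6,\nu]\subseteq[\theta-T,\theta),\quad[\nu'-\tfrac T6,\nu']\subseteq[\theta,\theta+T).
\]
One of the two groups has a quantization boundary at $\theta$. In each pattern, fewer than $4\cdot2^l$ users miss more than $T/6$ channels. Some member of this group therefore misses at most $T/6$ in both patterns, and its two messages differ.

Let $\tilde e_i$ be the largest value of $e_i$ over the admissible patterns consistent with $V_i$ and the first round. User $i$ can compute it, and $e_i\leq\tilde e_i\leq t$. The claim gives $\tilde e_i\leq e_i+t2^{-h}$, so $\sum_i\tilde e_i\leq65t$.

In round two, user $i$ spends $b$ bits to announce the least $\hat e_i\geq\tilde e_i$ in $\{t\beta^{-j}:0\leq j<L\}$. Then $\hat e_i\leq\beta(\tilde e_i+t/N)$, so $\sum_i\hat e_i\leq66\beta t\leq n/2$. The reservation rule shows that $t$ is tolerated.
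\end{IEEEproof}

Thus, up to constants and a shift of one bit, each extra bit takes the square root of the penalty $n/d$ in two rounds. If $|S|$ is announced to the users, the first round is unnecessary and the shift disappears.

\subsection{One Round}
\begin{proposition}\label{prop:one}
For $M\geq n\geq2N$, we have $d(b,1)\geq\frac1{20}\min\{n,Ln/N\}$. If $M$ is sufficiently large in terms of $N$, $n$ and $b$, then $d(b,1)\leq\min\{n,12Ln/N\}$.
\end{proposition}

\begin{IEEEproof}
For $L\leq2$, the lower bound follows from Propositions \ref{prop:floor}(a) and \ref{prop:exact}. Let $L\geq4$ and $t=\lfloor\frac1{20}\min\{n,Ln/N\}\rfloor$, assume $t\geq1$, and put $T=4t/L$. User $i$ sends $\lfloor|V_i|/T\rfloor$ modulo $L$.

Under at most $t$ false alarms, these quotients differ by less than $t/T+1\leq L/2$. So everyone learns the difference $m_i$ between the largest quotient and that of user $i$. The largest view misses at most $t/N$ channels. Hence $\hat e_i=t/N+T(m_i+1)$ satisfies $e_i\leq\hat e_i\leq e_i+t/N+2T$. The sum is at most $2t+8Nt/L\leq n/2$, and the reservation rule applies.

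For the upper bound, let a protocol tolerate $t$ and put $\delta=\lfloor t/(4L)\rfloor$. Since $t+1\leq4L(\delta+1)$, it suffices to show that $\delta+1\leq3n/N$. We may assume $\delta\geq1$. Consider the $2L$ sizes $n+j\delta$, $0\leq j<2L$, all below $3n/2$. By Ramsey's theorem, there is a set $H$ of $2n$ channels in which each user's message, on views of these sizes, depends only on the size.

For each user, at least $L$ of the sizes repeat the message of a smaller one. So one size does this for at least $N/2$ users. Take $S\subseteq H$ of that size. Each of these users has a number $\Delta_i\in[\delta,t/2]$ such that it can miss any $\Delta_i$ channels without changing the transcript. It can thereby be sent to at least $\Delta_i+1$ different channels, since otherwise it could miss them all. These sets of channels are pairwise disjoint, because $\Delta_i+\Delta_k\leq t$. Hence $(\delta+1)N/2\leq3n/2$.
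\end{IEEEproof}

For $n\geq2N$, consider the target $d\geq n/264$, a fixed fraction of what full negotiation gives. Two rounds reach it with $\lceil\log_2\log_2N\rceil+1$ bits per user, and need $\log_2\log_2N-O(1)$. Any number of rounds still needs $(1-o(1))\log_2\log_2N$ bits. A single round needs $\log_2N-O(1)$ bits when $M$ is sufficiently large.

\section{Numerical Results}\label{sec:numerical}
The values in this section are evaluations of the formulas above.

\subsection{Collision Floor}
For $p=1/2$, Proposition \ref{prop:floor}(c) gives $\Phi=4^{2-m}/3$ and $\ell=2^{2-m}$. With $m=4$ channels per user, the floor for large $N$ lies between $1/72$ and $1/48$, although there are on average twice as many idle channels as users. With $m=6$, it lies between $1/864$ and $1/768$.

\subsection{Diversity Order}
Table \ref{tab:order} lists $d_0$ for large $M$. Value-based schemes can match the first column, and have order zero in the others.

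\begin{table}[h]
\centering
\caption{Optimal order without negotiation (large $M$)}\label{tab:order}
\begin{tabular}{c|cccc}
 &$N=2$&$N=3$&$N=4$&$N=8$\\\hline
$n=12$&11&5&4&2\\
$n=24$&23&11&9&4\\
$n=48$&47&23&18&10
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conclusion}
We have studied channel selection under independently redrawn idle sets and rare false alarms. The two-user case is exceptional. With more users and a sufficiently wide band, one Q-value per channel leaves a collision floor, and for $n\geq3N/2$ the best order without negotiation is exactly $\lfloor(2n+3)/(N+1)\rfloor-1$. For $n\geq2N$, about $\log_2\log_2N$ bits per user in two rounds recover a constant fraction of the order of full negotiation.

The band sizes supplied by Ramsey's theorem are enormous, and the exact order for moderate $M$ remains open. The bounds for limited negotiation leave a gap of one bit and a factor $O(\min\{b,r\})$. Missed detections and primary activity that is correlated in time are not treated.

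\begin{thebibliography}{99}
\bibitem{Mitola} J. Mitola and G. Q. Maguire, ``Cognitive radio: Making software radios more personal,'' \emph{IEEE Personal Commun.}, vol. 6, no. 4, 1999.
\bibitem{Li2009} H. Li, ``Multi-agent Q-learning of channel selection in multi-user cognitive radio systems: A two by two case,'' arXiv:0903.5282, 2009.
\bibitem{Li2010} H. Li, ``Multiagent Q-learning for Aloha-like spectrum access in cognitive radio systems,'' \emph{EURASIP J. Wireless Commun. Netw.}, art. 876216, 2010.
\bibitem{Anandkumar} A. Anandkumar, N. Michael, A. K. Tang and A. Swami, ``Distributed algorithms for learning and cognitive medium access with logarithmic regret,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 29, no. 4, 2011.
\bibitem{Bubeck} S. Bubeck, T. Budzinski and M. Sellke, ``Cooperative and stochastic multi-player multi-armed bandit: Optimal regret with neither communication nor collisions,'' in \emph{Proc. COLT}, 2021.
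\bibitem{Liu} A. Liu and M. Sellke, ``The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication,'' arXiv:2202.09653, 2022.
\bibitem{Su} H.-H. Su and N. Wein, ``Lower bounds for dynamic distributed task allocation,'' in \emph{Proc. ICALP}, 2020.
\bibitem{Berger} A. Berger, W. Kuszmaul, A. Polak, J. Tidor and N. Wein, ``Memoryless worker-task assignment with polylogarithmic switching cost,'' arXiv:2008.10709, 2020.
\bibitem{Kang} J. S. Kang and W. Yu, ``Minimum feedback for collision-free scheduling in massive random access,'' arXiv:2007.15497, 2020.
\bibitem{Orlitsky} A. Orlitsky, ``Worst-case interactive communication I: Two messages are almost optimal,'' \emph{IEEE Trans. Inf. Theory}, vol. 36, no. 5, 1990.
\bibitem{Dobzinski} S. Dobzinski, N. Nisan and S. Oren, ``Economic efficiency requires interaction,'' in \emph{Proc. STOC}, 2014.
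\bibitem{Wang} B. Wang and R. Wang, ``The complete mixability and convex minimization problems with monotone marginal densities,'' \emph{J. Multivariate Anal.}, vol. 102, 2011.
\bibitem{Harris} T. E. Harris, ``A lower bound for the critical probability in a certain percolation process,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 56, 1960.
\bibitem{Sorin} S. Sorin, ``On repeated games with complete information,'' \emph{Math. Oper. Res.}, vol. 11, 1986.
\bibitem{Ramsey} F. P. Ramsey, ``On a problem of formal logic,'' \emph{Proc. London Math. Soc.}, vol. 30, 1930.
\bibitem{Yao} A. C. Yao, ``Should tables be sorted?'' \emph{J. ACM}, vol. 28, no. 3, 1981.
\bibitem{Cai} T. T. Cai and H. Wei, ``Distributed Gaussian mean estimation under communication constraints: Optimal rates and communication-efficient algorithms,'' \emph{J. Mach. Learn. Res.}, vol. 25, 2024.
\end{thebibliography}

\end{document}
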